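\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Fn}{\mathbb{F}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hG}{{\hat G}}

\title{A short proof that the nonparametric maximum likelihood decision is minimax, with the exact order of the remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating $n$ bounded normal means by the Bayes rule of the nonparametric maximum likelihood estimator (NPMLE). Ritov formulated the compound decision problem as a game and stated that this rule is minimax up to a remainder of order $\sqrt{\log n/n}$. We prove this theorem with the smaller remainder $n^{-1}(\log n/\log\log n)^2$. The proof needs only integration by parts, the Cauchy--Schwarz inequality and the Hermite basis, and it treats random and fixed means together.

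We also show that our remainder is of the exact order when the prior is uniform. Hence the rate $\log n/n$, which the same paper claims for the empirical Bayes regret, is not correct.
\end{abstract}

\noindent\emph{Key words and phrases:} Compound decision, empirical Bayes, minimax, nonparametric maximum likelihood, regret.

\section{Introduction}

Let $\vt_{[n]}=(\vt_1,\dots,\vt_n)$ be an unobserved vector in $[-c,c]^n$. Conditionally on it we see independent $Y_i\sim N(\vt_i,\sigma^2)$, and an estimate $\hat\vt_{[n]}$ incurs the loss
\[
 \cL(\vt_{[n]},\hat\vt_{[n]})=\frac1n\sum_{i=1}^n(\hat\vt_i-\vt_i)^2 .
\]
We rescale so that $\sigma=1$. In the empirical Bayes (EB) problem the $\vt_i$ are a sample from an unknown distribution \citep{Robbins56}. In the compound decision (CD) problem they are constants \citep{Robbins51}. In either case one may fit a prior by maximum likelihood and then use its Bayes rule.

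\citet{Ritov23} proposed judging this procedure in a game. Nature may draw $\vt_{[n]}$ in any way, as long as its expected empirical distribution is a given $G$. His main result (Theorems 4.1 and 4.2 there) is that the procedure, which does not use $G$, comes within $O(\sqrt{\log n/n})$ of the minimax risk. His argument appeals to semiparametric efficiency theory and to the weak convergence and modulus of continuity of an empirical process. We give a self-contained proof that the gap is at most $Ck^2/n$. Here and throughout, $C$ is a constant that depends only on $c$ and may change from line to line, and
\[
 k=\min\{j\ge1: j^j\ge n\}\sim\frac{\log n}{\log\log n}.
\]

One assertion of that paper has to be corrected. The theorem of its Section 2 gives the rate $O_p(\log n/n)$ for the EB regret, and the last sentence of its Theorem 4.1 carries this over to the game. By \citet[Theorem 1]{PW21}, no procedure has expected regret of this order uniformly in $G$. We show that the claim fails even in probability and for one fixed $G$.

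This note thus does four things: (i) it bounds the regret of the NPMLE without covering numbers, chaining or tail inequalities (Section \ref{sec:EB}); (ii) it obtains the CD risk from the same two estimates (Section \ref{sec:CD}); (iii) it deduces the minimax theorem (Section \ref{sec:game}); and (iv) it shows that $k^2/n$ is the exact order (Appendix \ref{app:lower}). The proof of the minimax theorem does not use the appendix.

\section{The maximum likelihood decision in the empirical Bayes problem}\label{sec:EB}

Let $\cP$ be the set of distributions on $[-c,c]$ and $\varphi$ the standard normal density. Under a prior $H\in\cP$, the density of $Y$ and the Bayes rule are
\begin{equation}\label{tweedie}
 f_H(y)=\int\varphi(y-\vt)\,dH(\vt),\qquad
 \delta_H(y)=\E_H(\vt\mid y)=y+\frac{f_H'(y)}{f_H(y)},
\end{equation}
the last expression being Tweedie's formula. Write $\Fn h=n^{-1}\sum_i h(Y_i)$. As in \citet{Ritov23}, the NPMLE $\hG$ maximizes $\Fn\log f_H$ over $H\in\cP$. Any measurable choice of a maximizer will do.

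The established analysis of $\delta_\hG$ first bounds the Hellinger error of $f_\hG$, through the entropy of the normal mixtures and a large deviation inequality. It then converts Hellinger distance into regret. In this way \citet{JZ09} obtained an EB regret of order $(\log n)^5/n$; see \citet{SG20} for the multivariate case. The closest work to ours is \citet{CW26}. They made the conversion sharp by polynomial approximation and a weighted Bernstein inequality. Adding local entropy bounds, they showed that the optimal EB regret is of order $k^2/n$, and that $\hG$ attains it up to a factor $\log\log n$. For recent sharp Hellinger rates under sub-Gaussian priors, see \citet{WL26} and the work of Hundrieser and Manole described there.

To cover both problems at once, we assume in this section and the next only that
\begin{equation}\label{model}
 \text{the pairs $(\vt_i,Y_i)$ are independent,}\qquad \vt_i\sim G_i\in\cP,\qquad G=\frac1n\sum_{i=1}^nG_i .
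\end{equation}
In the EB problem all $G_i$ equal $G$, and in the CD problem they are point masses. In any case $f=f_G$ is the average of the densities of the $Y_i$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(f)$. For a fixed rule $\delta$ let $R(G,\delta)=\E_G(\delta(Y)-\vt)^2$, and let $r(G)=R(G,\delta_G)$. Since $\delta_G$ is a conditional expectation,
\begin{equation}\label{pyth}
 R(G,\delta)-r(G)=\|\delta-\delta_G\|^2 .
\end{equation}

The whole proof is carried out in one norm. Let $\cB$ consist of the functions $h$ for which $h,h',h''$ are bounded and continuous, and put
\[
 N(h)=k\|h\|+\|h'\|+\|h''\| .
\]
A posterior mean $s(y)=\E_H(\eta(\vt)\mid y)$ has derivative $\E_H(\vt\eta(\vt)\mid y)-s(y)\delta_H(y)$. In particular $\delta_H'$ is the posterior variance, so $0\le\delta_H'\le c^2$. Using the formula twice shows that $s,s',s''$ are bounded by $C\sup|\eta|$, the supremum being over $[-c,c]$. Hence
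\begin{equation}\label{mult}
 N(sh)\le C\sup|\eta|\;N(h),\qquad h\in\cB .
\end{equation}

We need two propositions. The first is deterministic.

\begin{proposition}\label{prop:smooth}
For $H\in\cP$ define
\[
 m=\frac{f_H+f}2,\qquad t=\frac{f_H-f}{f_H+f},\qquad d=\delta_H-\delta_G,\qquad
 \eps^2=\int t^2m+\frac1n .
\]
Then $t,d\in\cB$, $N(t)\le Ck\eps$ and $N(d)\le Ck^{3/2}\eps$.
\end{proposition}

The idea of a recursion among the norms of successive derivatives is from \citet[Lemma 1]{JZ09}. The functions $g$ and $w$ below and the final identity for $d$ are from \citet{CW26}, whose Theorem 1 already gives the bound on $\|d\|$. What we add is to run the recursion on this pair, using the familiar Bochner-type identity \eqref{bochner}. Its coefficient is then a constant, so neither regularization nor polynomial approximation is needed.

\begin{proof}
Let $\mu=\delta_{(G+H)/2}$, $A=1+c^2$, $w=\varphi^2/m$, and
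\[
 g(y)=\frac12\int e^{\vt y-\vt^2/2}\,d(H-G)(\vt),\qquad
 t_j=\frac{g^{(j)}\varphi}{m},\qquad
 a_j=\int t_j^2\,m=\int (g^{(j)})^2w .
\]
Then $t_0=t$. Each derivative of $g$ brings down a factor $\vt$, so $|t_j|\le c^j$ and $a_j\le A^j$. By \eqref{tweedie}, $m'=(\mu-y)m$. Therefore
\begin{equation}\label{deriv}
 t_j'=t_{j+1}-\mu t_j,\qquad w'=-vw,\quad\text{where } v=y+\mu\text{ and } v'\le A .
\end{equation}
Put $p=g^{(j+1)}$. Integration by parts gives $a_{j+1}=\int g^{(j)}(vp-p')w$. Applied to the cross term $-\int(p^2)'vw$, it also gives
\begin{equation}\label{bochner}
 \int(vp-p')^2w=\int (p')^2w+\int v'p^2w\le a_{j+2}+Aa_{j+1}.
\end{equation}
There are no boundary terms, since $w/\varphi$ and all the other factors grow at most exponentially. By Cauchy--Schwarz,
\[
 a_{j+1}^2\le a_j\,(a_{j+2}+Aa_{j+1}).
\]
So for $B>0$, the inequality $a_{j+1}>Ba_j$ implies $a_{j+2}>(B-A)a_{j+1}$. If $a_{j+1}>2Ak\,a_j$, the sequence therefore grows by a factor of at least $Ak$ at each of the next $k$ steps, and then $a_{j+1}\le (Ak)^{-k}a_{j+k+1}\le A^{j+1}/n$. Thus in all cases
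\[
 a_{j+1}\le 2Ak\,a_j+A^{j+1}/n .
\]
Since $f\le2m$, we get $\|t_j\|^2\le2a_j\le Ck^j\eps^2$ for $j\le3$. By \eqref{deriv}, $t_j'$ and $t_j''$ are combinations of $t_j,t_{j+1},t_{j+2}$ with coefficients bounded by $C$. Hence $N(t_0)\le Ck\eps$ and $N(t_1)\le Ck^{3/2}\eps$. Finally, $t_1=(\delta_Hf_H-\delta_Gf)/(f_H+f)$, so $d=2t_1-(\delta_H+\delta_G)t_0$, and \eqref{mult} bounds $N(d)$.
\end{proof}

The second proposition contains all the probability we need. For $q=0,1$ let
\[
 \nu_q(h)=\frac1n\sum_{i=1}^n\bigl\{\vt_i^q\,h(Y_i)-\E\,\vt_i^q\,h(Y_i)\bigr\}.
\]
These are random linear functionals of $h$. When $h$ depends on the data, it is substituted after the expectation has been taken.

\begin{proposition}\label{prop:noise}
There is a random variable $Z\ge0$ with $\E Z^2\le C/(kn)$ such that $|\nu_q(h)|\le Z\,N(h)$ simultaneously for all $h\in\cB$ and $q=0,1$.
\end{proposition}

This is the standard second moment bound for a process indexed by an ellipsoid, cf.\ \citet{Mendelson02}.

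\begin{proof}
Let $p_0,p_1,\dots$ be the Hermite polynomials, normalized in $L_2(\varphi)$. Then $e_j=p_j\sqrt{\varphi/f}$ is an orthonormal basis of $L_2(f)$. By independence, $\E\nu_q(e_j)^2\le c^{2q}\|e_j\|^2/n=c^{2q}/n$. So
\[
 Z^2=\sum_{j\ge0}\frac{\nu_0(e_j)^2+\nu_1(e_j)^2}{(k+j)^2}
 \quad\text{satisfies}\quad \E Z^2\le\frac{2(1+c^2)}{kn}.
\]
The numbers $\beta_j=\langle h,e_j\rangle$ are the Hermite coefficients of $\psi=h\sqrt{f/\varphi}$, and those of $\psi'$ are $\sqrt{j+1}\,\beta_{j+1}$. By \eqref{tweedie}, $\psi'=(Dh)\sqrt{f/\varphi}$, where $Dh=h'+\delta_Gh/2$. Parseval's identity gives
\begin{equation}\label{parseval}
 \sum\beta_j^2=\|h\|^2,\qquad \sum j\beta_j^2=\|Dh\|^2,\qquad \sum j(j-1)\beta_j^2=\|D^2h\|^2 .
\end{equation}
Hence $\sum(k+j)^2\beta_j^2\le CN(h)^2$. The Hermite series of $\psi$ converges in $L_2(\varphi)$ together with its derivative, and so converges locally uniformly. Thus $h=\sum\beta_je_j$ both pointwise and in $L_2(f)$, and $\nu_q(h)=\sum\beta_j\nu_q(e_j)$. Cauchy--Schwarz yields $|\nu_q(h)|\le CZN(h)$, and we absorb the constant into $Z$.
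\end{proof}

From now on $m,t,d,\eps$ refer to $H=\hG$. The density $m$ belongs to the model and $1+t=f_\hG/m$, so
\begin{equation}\label{basic}
 \Fn t\ge\Fn\log(1+t)\ge0 .
\end{equation}
This comparison with the midpoint is a standard device for convex models; see \citet{vdG93}. On the other hand, $f=(1-t)m$ and $\int tm=0$, so $\int tf=-\int t^2m$. The two propositions now give
\[
 \eps^2-\frac1n=-\int tf\le\nu_0(t)\le CkZ\eps .
\]
Hence $\eps^2\le Ck^2Z^2+2/n$. Taking expectations and then using Cauchy--Schwarz,
\begin{equation}\label{moments}
 \E\eps^2\le \frac{Ck}n,\qquad \E(Z\eps)\le\frac Cn .
\end{equation}
Since $\|d\|^2\le N(d)^2/k^2\le Ck\eps^2$, we obtain from \eqref{pyth}:

\begin{theorem}\label{thm:EB}
Under \eqref{model}, and in particular in the EB problem,
\[
 0\le \E R(G,\delta_\hG)-r(G)\le Ck^2/n .
\]
\end{theorem}

\begin{remark}
The definition of $\hG$ entered only through \eqref{basic}. If the total log-likelihood of $\hG\in\cP$ is merely within $k$ of its maximum, then $\Fn t\ge-k/n$ and \eqref{moments} still holds. So do all our theorems.
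\end{remark}

\section{The maximum likelihood decision in the compound decision problem}\label{sec:CD}

Theorem \ref{thm:EB} evaluates the fitted rule on a new observation. In the CD problem the rule is applied to the observations that produced it. Let $\Delta_H=(\delta_H(Y_1),\dots,\delta_H(Y_n))$, and let $\Gn$ be the empirical distribution of $\vt_{[n]}$.

For bounded means, \citet{JZ09} show that the square root of the risk of the NPMLE decision exceeds $\sqrt{r(\Gn)}$ by $O(n^{-1/2}(\log n)^{5/2})$. This does not reach the remainder in the minimax theorem. \citet{Ritov23} passes from EB to CD by arguing that the risk of a procedure is linear in $\Gn$. That is true of $\Delta_H$ for fixed $H$, but not of $\Delta_\hG$; see Example \ref{ex:coin}. In our setting the step takes one identity.

For fixed $H$, and with $d=\delta_H-\delta_G$,
\[
 \cL(\vt_{[n]},\Delta_H)-\cL(\vt_{[n]},\Delta_G)
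 =\frac1n\sum_{i=1}^n\bigl(\delta_H(Y_i)+\delta_G(Y_i)-2\vt_i\bigr)d(Y_i).
\]
Under \eqref{model} this has mean $R(G,\delta_H)-r(G)$, and so it equals
\[
 R(G,\delta_H)-r(G)+\nu_0\bigl((\delta_H+\delta_G)d\bigr)-2\nu_1(d).
\]
The identity holds for every $H$ and every sample, hence also for $H=\hG$. By \eqref{mult} and the two propositions, the last two terms are at most $CZk^{3/2}\eps$ in absolute value. Also $\E\cL(\vt_{[n]},\Delta_G)=r(G)$. With \eqref{moments} and Theorem \ref{thm:EB}, this proves:

\begin{theorem}\label{thm:CD}
Under \eqref{model}, $\bigl|\E\cL(\vt_{[n]},\Delta_\hG)-\E R(G,\delta_\hG)\bigr|\le Ck^{3/2}/n$. In particular, for every fixed $\vt_{[n]}\in[-c,c]^n$,
\begin{equation}\label{CDbound}
 \E\cL(\vt_{[n]},\Delta_\hG)\le r(\Gn)+Ck^2/n .
\end{equation}
\end{theorem}

\begin{example}\label{ex:coin}
Let $G$ be nondegenerate. If all the $\vt_i$ equal a single draw from $G$, then $r(\Gn)=0$, and the risk of $\Delta_\hG$ tends to $0$ by \eqref{CDbound}. If they are independent draws, its risk is at least $r(G)>0$. In both cases $\E\Gn=G$. So the risk is not determined by $\E\Gn$, and in the game we can ask only for an upper bound on it.
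\end{example}

\section{Asymptotic minimaxity of the NPMLE}\label{sec:game}

\textbf{The game} \citep{Ritov23}\textbf{:} Fix $G\in\cP$. Nature chooses a law $\Pi$ for $\vt_{[n]}$ from the set $\cG$ of all laws with $\E_\Pi\Gn=G$. The coordinates may be dependent or deterministic. The statistician chooses a measurable $\Delta:\mathbb R^n\to\mathbb R^n$ and pays
\[
 R_n(\Pi,\Delta)=\E_\Pi\,\cL\bigl(\vt_{[n]},\Delta(Y_{[n]})\bigr).
\]
In particular, any fixed $\vt_{[n]}$ is a legal move in the game with $G=\Gn$.

\begin{theorem}\label{thm:main}
For every $n$ and every $G\in\cP$, the value of the game is $r(G)$, and the i.i.d.\ law $G^n$ is a maximin strategy for Nature. The procedure $\Delta_\hG$, which does not depend on $G$, satisfies
\[
 \sup_{\Pi\in\cG}R_n(\Pi,\Delta_\hG)\le\min_\Delta\sup_{\Pi\in\cG}R_n(\Pi,\Delta)+\frac{Ck^2}{n}.
\]
\end{theorem}

\begin{proof}
For every $\Pi\in\cG$ we have $R_n(\Pi,\Delta_G)=\E_\Pi R(\Gn,\delta_G)=r(G)$. Under $G^n$, $\Delta_G$ is the posterior mean of $\vt_{[n]}$, so $R_n(G^n,\Delta)\ge r(G)$ for every $\Delta$. Thus $(G^n,\Delta_G)$ is a saddle point and the value is $r(G)$. Now condition on $\vt_{[n]}$, apply \eqref{CDbound}, and use $r(\Gn)\le R(\Gn,\delta_G)$:
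\[
 R_n(\Pi,\Delta_\hG)\le\E_\Pi R(\Gn,\delta_G)+Ck^2/n=r(G)+Ck^2/n. \qedhere
\]
\end{proof}

The last step is the usual passage from a CD bound to an EB bound, cf.\ \citet[Proposition 3]{PW21}. Since $k^2/n=o(\sqrt{\log n/n})$, the minimax theorem of \citet{Ritov23} follows, uniformly in $G$. His assumption that the means are dense is not needed.

\begin{remark}
The statistician does not need to know $c$. The NPMLE over all distributions on the line is supported in $[\min Y_i,\max Y_i]$. Outside an event of probability at most $2n^{-7/2}$, it is therefore an NPMLE over $[-c_n,c_n]$, where $c_n=c+3\sqrt{\log n}$. On that exceptional event the loss is at most $(c+\max|Y_i|)^2$, which contributes $O(1/n)$ by Cauchy--Schwarz. Every constant above is bounded by a polynomial in $c$. So Theorem \ref{thm:main} holds for this estimator with remainder $(\log n)^{O(1)}/n$, which is still $o(\sqrt{\log n/n})$.
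\end{remark}

\appendix
\section{The rate cannot be improved}\label{app:lower}

\begin{proposition}\label{prop:lower}
In the EB problem with $G$ uniform on $[-c,c]$,
\[
 \Pr\Bigl(R(G,\delta_\hG)-r(G)\ge\frac{k^2}{30\,n}\Bigr)\to1 .
\]
\end{proposition}

By Theorem \ref{thm:CD}, it follows that $R_n(G^n,\Delta_\hG)\ge r(G)+k^2/(31n)$ for large $n$. Since $k^2/\log n\to\infty$, the rate $\log n/n$ holds neither in the EB problem nor in the game.

We perturb the prior in many orthogonal directions, as \citet{PW21} do, and show that the NPMLE follows the noise in each of them. The middle step is a quantitative form of the score equation argument in \citet{Ritov23}. A related expansion of the first order condition appears in \citet{HSW26}.

\begin{proof}
Let $l=\lfloor k/5\rfloor$, with $n$ large.

\emph{The directions.} For a polynomial $\eta(\vt)=\sum_{j\le2l}b_j\vt^j$, put $s_\eta(y)=\E_G(\eta(\vt)\mid y)$ and $b=\sum|b_j|$. Clearly $\sup|\eta|\le C^lb$. The absolute coefficients of the $j$th Legendre polynomial sum to at most $3^j$, by the three-term recursion. Expanding $\eta$ in these polynomials, rescaled to $[-c,c]$, gives $b^2\le C^l\int\eta^2dG$.

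Let $u(y)=\E\,\eta(y+\mathrm iW)$, where $W$ is an independent standard normal variable. The law of $Y-\vt+\mathrm iW$ is invariant under rotations, so $\E(u(Y)\mid\vt)=\eta(\vt)$. Also $\E|Y+\mathrm iW|^{2j}\le(Cj)^j$, so $\|u\|\le(Cl)^lb$. Therefore
\[
 b^2\le C^l\int\eta^2dG=C^l\langle u,s_\eta\rangle\le(Cl)^l\,b\,\|s_\eta\| .
\]
Since $(Cl)^l=n^{1/5+o(1)}$, we conclude that $\sup|\eta|\le n^{1/4}\|s_\eta\|$. In particular the $s_\eta$ form a space of dimension $2l+1$. Choose in it orthonormal functions $s_j=s_{\eta_j}$, $j=1,\dots,l$, that are orthogonal to $1,e_0,\dots,e_{l-1}$. Then $\int\eta_j\,dG=0$ and $|s_j|\le\sup|\eta_j|\le n^{1/4}$.

\emph{The NPMLE follows the noise.} Let $\eta=\pm n^{-1/4}\eta_j$ and $s=s_\eta$. Then $dK=(1+\eta)\,dG$ defines a member of $\cP$, with $f_K=(1+s)f$. The derivative of the log-likelihood at $\hG$ in the direction of $K$ is nonpositive, and $f/f_\hG=(1-t)/(1+t)\ge1-2t$. Hence
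\[
 1\ge\Fn(f_K/f_\hG)\ge\Fn\bigl((1+s)(1-2t)\bigr).
\]
Using $\int tf\le0$, \eqref{mult} and Propositions \ref{prop:smooth} and \ref{prop:noise}, we get
\[
 \Fn s\le2\langle s,t\rangle+2\nu_0\bigl((1+s)t\bigr)\le2\langle s,t\rangle+CkZ\eps .
\]
Taking both signs and using \eqref{moments},
\begin{equation}\label{follow}
 \max_{j\le l}\bigl|\Fn s_j-2\langle s_j,t\rangle\bigr|\le Cn^{1/4}kZ\eps=o_p(n^{-1/2}).
\end{equation}

\emph{The resulting regret.} The vectors $X_i=(s_1(Y_i),\dots,s_l(Y_i))$ are i.i.d., with mean zero, identity covariance and $|X_i|^2\le l\sqrt n$. So $n\sum_j(\Fn s_j)^2=n^{-1}|\sum_i X_i|^2$ has mean $l$ and variance at most $2l+\E|X_1|^4/n\le2l+l^2/\sqrt n$. Chebyshev's inequality and \eqref{follow} give
\[
 4\sum_{j=1}^l\langle s_j,t\rangle^2=(1+o_p(1))\,\frac ln .
\]
The $s_j$ lie in the closed span of $e_l,e_{l+1},\dots$. By \eqref{parseval} and Bessel's inequality,
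\[
 \|2Dt\|^2\ge4l\sum_{j\ge l}\langle e_j,t\rangle^2\ge(1+o_p(1))\,\frac{l^2}n .
\]
Finally, $t=\tanh\bigl(\tfrac12\log(f_\hG/f)\bigr)$, so $2t'=(1-t^2)d$ and $|2Dt|\le|d|+c|t|$. By \eqref{moments}, $\|t\|=O_p(\sqrt{k/n})=o_p(l/\sqrt n)$. Hence $\|d\|^2\ge(1+o_p(1))\,k^2/(25n)$, and \eqref{pyth} completes the proof.
\end{proof}

\end{document}
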